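# A Short Convergence Proof for Fully Randomized Composite Mirror Prox

Claude

*Autonomous unpublished manuscript*

**Abstract** Fully randomized Composite Mirror Prox solves a convex–concave saddle point problem by updating one primal block and one dual block per iteration. He, Harchaoui, Wang and Song stated an $\mathcal O(1/\sqrt T)$ guarantee for it. We give a short proof in which the two variables are analyzed separately: once the dual block is drawn, the primal variable faces a fixed convex function. The proof needs one elementary lemma and one telescoping sum, and it uses no Lipschitz condition coupling the two variables. Counterexamples show that the published inequality is false as printed. We prove a corrected inequality for all nonincreasing stepsizes, and recover the published constants when the initial stepsize is small enough.

**Keywords** Mirror Prox · Block coordinate method · Saddle point problem · Regret

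Penalized likelihood estimation for Poisson and Hawkes processes leads to objectives that are not Lipschitz continuous. He, Harchaoui, Wang and Song [1] dualize the logarithms in the likelihood and obtain a problem of the form

$$\min_{x\in X}\max_{y\in Y}\ \psi(x,y):=\phi(x,y)+h(x)-p(y),\tag{1}$$

where $\phi$ is smooth and convex–concave, and the penalties $h,p$ are convex. For large instances they propose a fully randomized block version of Composite Mirror Prox (CMP). Its convergence guarantee, [1, Theorem 1], is the subject of this paper.

The difficulty is that both half-steps of an iteration use the same random blocks, so the second gradient is biased. The analysis in [1] moves that gradient back to the current iterate in both variables. This ties the primal and dual estimates together through four families of Lipschitz constants. We observe that the opponent's variable need not be moved back at all.

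**Related Work** Mirror Prox is due to Nemirovski [2], and its composite form to He, Juditsky and Nemirovski [3]. Apart from [1], the closest analysis is that of Yousefian, Nedić and Shanbhag [4, Lemma 4], who sample a single block and have no penalty. Like them and [1], we bound the bias within a block by the product of a diameter, a Lipschitz constant and a step length. Yoon and Loizou [5] study the bias of same-sample extragradient more generally. Faster rates are known for other doubly randomized algorithms [6,7]. We know of no proof for the present algorithm besides the one in [1].

Several of our tools are standard. The three-point inequality goes back to Chen and Teboulle [8]. Bounding a saddle point gap by two regrets is classical [9], and Rakhlin and Sridharan [10] analyze Mirror Prox through regret. Telescoping the penalty comes from composite mirror descent [11] and its block versions [12,13].

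**Main Contributions** The proof rests on two observations. First, conditioning on the opponent's block reduces the theorem to a one-player estimate and removes every cross term. Second, the length of the first half-step is controlled by the decrease of the penalty in the second, so the remaining bias telescopes.

The statement in [1] cannot be proved literally, because it has counterexamples. Theorem 1 below has the same algorithm, output, accuracy measure and rate, under fewer hypotheses but with corrected constants. Corollary 1 gives the published constants once the condition $\gamma_1\le1$ is replaced by $\gamma_1\le\bar\gamma$. Appendix A contains the proofs, and Appendix B shows why the corrections are needed.

## 1 Composite Saddle Point Problem

### 1.1 The Fully Randomized Algorithm

**Problem Setting** We consider (1) in the following situation.

- $X=X_1\times\dots\times X_{b_1}$ and $Y=Y_1\times\dots\times Y_{b_2}$ are products of closed convex sets in Euclidean spaces. Each block has its own norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$.
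- $\phi$ is differentiable and convex–concave. The penalties $h(x)=\sum_kh_k(x_k)$ and $p(y)=\sum_lp_l(y_l)$ have convex summands.
- Each block has a Bregman divergence, $V_{1,k}$ or $V_{2,l}$, generated by a continuously differentiable 1-strongly convex function. All proximal subproblems have solutions.

Fix a saddle point $(x^*,y^*)$ and a starting point $(x^1,y^1)$. Put $\Theta_1=\sum_kV_{1,k}(x_k^*,x_k^1)$ and $\Theta_2=\sum_lV_{2,l}(y_l^*,y_l^1)$.

**Algorithm 1** (Fully randomized CMP [1, Algorithm 2]) The parameters are $\alpha_1,\alpha_2>0$ and stepsizes $\gamma_t$. At iteration $t=1,\dots,T$, draw $k=k_t$ and $l=l_t$ uniformly, independently of each other and of the past. Compute

$$\begin{aligned}
\hat x_k^t&=\operatorname*{argmin}_{w\in X_k}\ \alpha_1V_{1,k}(w,x_k^t)+\gamma_t\langle\nabla_{x_k}\phi(x^t,y^t),w\rangle+\gamma_th_k(w),\\
x_k^{t+1}&=\operatorname*{argmin}_{w\in X_k}\ \alpha_1V_{1,k}(w,x_k^t)+\gamma_t\langle\nabla_{x_k}\phi(\hat x^t,\hat y^t),w\rangle+\gamma_th_k(w).
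\end{aligned}\tag{2}$$

The blocks $\hat y_l^t$ and $y_l^{t+1}$ are given by the same formulas with $Y_l,\alpha_2,V_{2,l},-\nabla_{y_l}\phi,p_l$. All other blocks keep their values from $(x^t,y^t)$. The output is $(x_T,y_T)=\sum_t\gamma_t(\hat x^t,\hat y^t)/\sum_t\gamma_t$.

Accuracy is measured by
$$\mathrm{Gap}_T:=\mathbb E[\psi(x_T,y^*)-\psi(x^*,y_T)].$$

**Assumption 1** *For each $k$, the set $X_k$ has finite diameter $D_k^x$, the gradient $\nabla_{x_k}\phi$ is $L_k^{xx}$-Lipschitz in $x_k$, and $\|\nabla_{x_k}\phi\|_*\le G_k^x$ with $G_k^x>0$. The same holds for the dual blocks, with constants $D_l^y,L_l^{yy},G_l^y$. Finally, $|h|,|p|\le\mathcal B_0$ with $\mathcal B_0>0$.*

**Assumption 2** *For all $k,l$, the gradient $\nabla_{x_k}\phi$ is $L_l^{xy}$-Lipschitz in $y_l$, and $\nabla_{y_l}\phi$ is $L_k^{yx}$-Lipschitz in $x_k$, where $L_l^{xy},L_k^{yx}>0$.*

Define
$$\mathcal M^x=\sum_k(G_k^x)^2,\qquad\mathcal C^{xx}=\sum_kD_k^xL_k^{xx}G_k^x,\qquad\mathcal C^{yx}=\frac1{b_1}\sum_lD_l^y\sum_kL_k^{yx}G_k^x,$$
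and define $\mathcal M^y,\mathcal C^{yy},\mathcal C^{xy}$ symmetrically. Let $\mathcal B_1=\frac12\mathcal M^x+\mathcal C^{xx}+\mathcal C^{yx}$ and $\mathcal B_2=\frac12\mathcal M^y+\mathcal C^{yy}+\mathcal C^{xy}$.

Under both assumptions, [1, Theorem 1] asserts for nonincreasing stepsizes with $\gamma_1\le1$ that

$$\mathrm{Gap}_T\le\frac{\alpha_1b_1\Theta_1+\alpha_2b_2\Theta_2+4\mathcal B_0+\big(\frac{\mathcal B_1}{\alpha_1}+\frac{\mathcal B_2}{\alpha_2}\big)\sum_t\gamma_t^2}{\sum_t\gamma_t}.\tag{3}$$

For $\gamma_t\equiv1/\sqrt T$ and $\alpha_i=\sqrt{\mathcal B_i/(b_i\Theta_i)}$, this reads

$$\mathrm{Gap}_T\le\frac{2\sqrt{b_1\mathcal B_1\Theta_1}+2\sqrt{b_2\mathcal B_2\Theta_2}+4\mathcal B_0}{\sqrt T}.\tag{4}$$

**Remark 1** We have resolved two points of notation. The numbers $D_k^x,D_l^y$ are not defined in [1], but they serve as diameters in its Eq. (25). The constant $M$ of [1] bounds a squared gradient norm in the hypothesis and an unsquared norm in its Eq. (26). We therefore write $G=\sqrt M$ in the constants $\mathcal C$. For $M\ge1$ this only strengthens (3). For $M<1$ the literal reading fails by an unbounded factor (Example 2).

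### 1.2 Convergence Guarantee

Put $\kappa_k^x=D_k^xL_k^{xx}/G_k^x$ and $\kappa_l^y=D_l^yL_l^{yy}/G_l^y$. Define
$$\mathcal A_1=\Big(\frac12+\frac1{b_1}\Big)\mathcal M^x+2\mathcal C^{xx},\qquad\mathcal A_2=\Big(\frac12+\frac1{b_2}\Big)\mathcal M^y+2\mathcal C^{yy},$$
$$K=2b_1\big(1+\max_k\kappa_k^x\big)+2b_2\big(1+\max_l\kappa_l^y\big).$$
Zero stepsizes do not affect the output, so we discard them.

**Theorem 1** *Under Assumption 1 alone, for all $\alpha_1,\alpha_2>0$ and all $\gamma_1\ge\dots\ge\gamma_T>0$,*

$$\mathrm{Gap}_T\le\frac{\alpha_1b_1\Theta_1+\alpha_2b_2\Theta_2+K\gamma_1\mathcal B_0+\big(\frac{\mathcal A_1}{\alpha_1}+\frac{\mathcal A_2}{\alpha_2}\big)\sum_t\gamma_t^2}{\sum_t\gamma_t}.\tag{5}$$

*If $\Theta_1,\Theta_2>0$, the choice $\gamma_t\equiv1/\sqrt T$ and $\alpha_i=\sqrt{\mathcal A_i/(b_i\Theta_i)}$ gives*
$$\mathrm{Gap}_T\le\frac{2\sqrt{b_1\mathcal A_1\Theta_1}+2\sqrt{b_2\mathcal A_2\Theta_2}}{\sqrt T}+\frac{K\mathcal B_0}{T}.$$

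The cross constants $\mathcal C^{xy},\mathcal C^{yx}$ have disappeared, and the term in $\mathcal B_0$ decays as $1/T$. We always have $\mathcal A_i\le3\mathcal B_i$, and $\mathcal A_i\le2\mathcal B_i$ when $b_i\ge2$. Assumption 2 is needed only to remove these numerical factors.

**Corollary 1** *Under Assumptions 1 and 2 there is $\bar\gamma>0$, depending only on their constants and on $b_i,\alpha_i$, such that (3) holds for every $T$ and all $\bar\gamma\ge\gamma_1\ge\dots\ge\gamma_T>0$. In particular, (4) holds for all sufficiently large $T$.*

**Remark 2** Some restriction on the stepsize is necessary in Corollary 1, since (3) and (4) can fail even for $\phi=0$ (Example 1). In Theorem 1, the factor 2 on $\mathcal C^{xx}$ is the best possible absolute constant (Example 2). Also, $K$ cannot be replaced by a function of $b_1,b_2$ alone (Example 3).

**Remark 3** The discrepancies have two sources. Equation (26) of [1] presumes that a proximal step with zero gradient does not move, which is false in the presence of a penalty. In addition, the factors $b_i$ multiplying the penalty terms are lost after its Eq. (31). That argument also treats averages of $(x^t,y^t)$, whereas ours treats the actual output.

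## 2 Application to Point Process Models

Let $f(x)=s^Tx-\sum_ic_i\log(a_i^Tx)+h(x)$ on $\mathbb R_+^n$, with $c_i>0$ and minimizer $x^*$. Let $A$ have rows $a_i^T$. The reformulation of [1] is (1) with
$$\phi(x,y)=s^Tx-y^TAx+\sum_ic_i(1-\log c_i),\qquad p(y)=-\sum_ic_i\log y_i.$$
When $Ax>0$, the maximum of $\psi(x,\cdot)$ is $f(x)$, attained at $y_i(x)=c_i/(a_i^Tx)$.

Here $L_k^{xx}=L_l^{yy}=0$. On compact product domains where the penalties are separable and bounded, Theorem 1 therefore holds with $K=2(b_1+b_2)$ and $\mathcal C^{xx}=\mathcal C^{yy}=0$.

For completeness we also derive the batch guarantee [1, Theorem 2]. This argument is the classical one of [2,3]. Take $b_1=b_2=1$, $\alpha_1=\alpha$, $\alpha_2=1$, a divergence $V_1$ in $x$, and the Euclidean divergence in $y$. Let $\mathcal L=\max_{\|x\|\le1}\|Ax\|_2$.

**Proposition 1** *If $0<\gamma_t\le\sqrt\alpha/\mathcal L$ and $Ax_T>0$, then*

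$$f(x_T)-f(x^*)\le\frac{\alpha V_1(x^*,x^1)+\frac12\|y(x_T)-y^1\|_2^2}{\sum_t\gamma_t}.\tag{6}$$

*Proof* For $u=(x,y)$, use the norm $(\alpha\|x\|^2+\|y\|_2^2)^{1/2}$ and the corresponding weighted sum $V$ of the two divergences. The field $F(u)=(s-A^Ty,Ax)$ is $(\mathcal L/\sqrt\alpha)$-Lipschitz. Apply the three-point inequality (7) of Appendix A to the first half-step at $u^{t+1}$, and to the second at $z=(x,y)$. Adding gives
$$\begin{aligned}\gamma_t[\psi(\hat x^t,y)-\psi(x,\hat y^t)]\le{}&V(z,u^t)-V(z,u^{t+1})\\&+\gamma_t\langle F(\hat u^t)-F(u^t),\hat u^t-u^{t+1}\rangle-V(\hat u^t,u^t)-V(u^{t+1},\hat u^t).\end{aligned}$$
The second line is nonpositive by Young's inequality. Sum over $t$, use Jensen's inequality, and take $z=(x^*,y(x_T))$. □

**Remark 4** Suppose that $x^*\in X_0$ and $y(x_T)\in Y_0$. Maximizing the numerator of (6) over $X_0\times Y_0$ gives [1, Eq. (15)]. Optimizing $\alpha$ then gives twice the right side of [1, Eq. (16)].

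The condition on $y(x_T)$ is absent from [1] but cannot simply be dropped. Take $f(x)=x-\log x$, $T=1$, $(x^1,y^1)=(2,1)$ and $X_0=Y_0=\{1\}$. The output is $x_T=2$, while the published bound with $\gamma_1=\sqrt\alpha$ tends to zero with $\alpha$.

## 3 Conclusion

Independent sampling lets each player in fully randomized CMP treat the opponent's extrapolated point as fixed. The $\mathcal O(1/\sqrt T)$ rate then follows from a single block regret estimate applied twice, without any smoothness condition across the two variables.

## A Convergence Analysis

### A.1 Proof of Theorem 1

We begin with a deterministic lemma about one block. Let $U$ be a convex set, $r$ a convex function on $U$, and $V$ a Bregman divergence with $V(w,w')\ge\frac12\|w-w'\|^2$. Fix $u\in U$ and $\eta>0$, and put
$$\Phi(w)=r(w)+V(w,u)/\eta,\qquad P\xi=\operatorname*{argmin}_{w\in U}\{\Phi(w)+\langle\xi,w\rangle\}.$$
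As in Sect. 1.1, the minimizers are assumed to exist.

**Lemma 1** *Let $\|g\|_*,\|\hat g\|_*\le G$. Set $\hat u=Pg$, $u^+=P\hat g$, $\varepsilon=\eta G^2/2$ and $\Delta=r(u)-r(u^+)$. Then, for all $z\in U$:*

*(i)* $\ \langle\hat g,u-z\rangle+r(u)-r(z)\le[V(z,u)-V(z,u^+)]/\eta+\Delta+\varepsilon$;

*(ii)* $\ G\|\hat u-u\|+r(\hat u)-r(u)\le2\varepsilon$;

*(iii)* $\ G\|\hat u-u\|\le\Delta+4\varepsilon$.

*Proof* The function $\Phi+\langle\xi,\cdot\rangle-V(\cdot,P\xi)/\eta$ is $r$ plus an affine function, so it is convex. Its directional derivatives at $P\xi$ are those of $\Phi+\langle\xi,\cdot\rangle$, so it too is minimized at $P\xi$. This is the three-point inequality

$$\Phi(P\xi)+V(z,P\xi)/\eta\le\Phi(z)+\langle\xi,z-P\xi\rangle.\tag{7}$$

Young's inequality gives

$$G\|w-w'\|\le\varepsilon+V(w,w')/\eta.\tag{8}$$

Together, (7) and (8) show that both half-steps nearly minimize $\Phi$:

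$$\Phi(\hat u),\ \Phi(u^+)\le\min\Phi+\varepsilon.\tag{9}$$

For (i), take $\xi=\hat g$ in (7) and add $\langle\hat g,u-u^+\rangle\le\varepsilon+V(u^+,u)/\eta$.

For (ii), use (8), (9) and $\Phi(u)=r(u)$:
$$G\|\hat u-u\|+r(\hat u)\le\varepsilon+\Phi(\hat u)\le2\varepsilon+r(u).$$

For (iii), combine (8) with the case $\xi=0$ of (7):
$$G\|w-P0\|\le\varepsilon+\Phi(w)-\min\Phi.$$
By (9), the right side is at most $2\varepsilon$ for $w=\hat u$. It is at most $2\varepsilon+\Delta$ for $w=u$, because $\Phi(u)=r(u^+)+\Delta\le\Phi(u^+)+\Delta$. The triangle inequality gives (iii). □

*Proof of Theorem 1* Fix $t$. Let $\mathbb E'$ denote expectation conditional on the earlier iterations **and on $l_t$**. The point $\hat y:=\hat y^t$ does not depend on $k_t$. Hence $x:=x^t$ and $\hat y$ are fixed under $\mathbb E'$, while $k_t$ is still uniform.

For each $k$, let $\hat x_k$, $x_k^+$ and $\hat g_k$ be the values that $\hat x_k^t$, $x_k^{t+1}$ and $\nabla_{x_k}\phi(\hat x^t,\hat y)$ take when $k_t=k$. We omit the superscripts on the primal constants. Lemma 1 applies to block $k$ with
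$$r=h_k,\qquad\eta=\gamma_t/\alpha_1,\qquad\varepsilon_k=\eta G_k^2/2,\qquad\Delta_k=h_k(x_k)-h_k(x_k^+).$$

When $k_t=k$, convexity and (ii) give

$$\psi(\hat x^t,\hat y)-\psi(x,\hat y)\le\langle\hat g_k,\hat x_k-x_k\rangle+h_k(\hat x_k)-h_k(x_k)\le2\varepsilon_k.\tag{10}$$

The gradients $\hat g_k$ and $\nabla_{x_k}\phi(x,\hat y)$ are evaluated at points that differ only in block $k$. Their distance is thus at most $L_k\|\hat x_k-x_k\|$. Recall that $D_kL_k=\kappa_kG_k$. Convexity of $\phi(\cdot,\hat y)$ at $x$, followed by (i) and (iii), yields

$$\begin{aligned}
\psi(x,\hat y)-\psi(x^*,\hat y)&\le\sum_k\Big[\langle\hat g_k,x_k-x_k^*\rangle+h_k(x_k)-h_k(x_k^*)+\kappa_kG_k\|\hat x_k-x_k\|\Big]\\
&\le\sum_k\Big[\frac{V_{1,k}(x_k^*,x_k)-V_{1,k}(x_k^*,x_k^+)}{\eta}+(1+\kappa_k)\Delta_k+(1+4\kappa_k)\varepsilon_k\Big].
\end{aligned}\tag{11}$$

Define the potential
$$W_t(w)=\sum_k\Big[\alpha_1V_{1,k}(x_k^*,w_k)+\gamma_t(1+\kappa_k)\big(h_k(w_k)-\inf_{X_k}h_k\big)\Big].$$
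It is a sum over blocks, and each block is updated with probability $1/b_1$. Adding (11) to the expectation of (10) and multiplying by $\gamma_t$ therefore gives

$$\gamma_t\,\mathbb E'[\psi(\hat x^t,\hat y^t)-\psi(x^*,\hat y^t)]\le b_1\,\mathbb E'[W_t(x^t)-W_t(x^{t+1})]+\gamma_t^2\mathcal A_1/\alpha_1.\tag{12}$$

The stepsizes are nonincreasing, so $0\le W_{t+1}\le W_t$ and (12) telescopes. Since $\sum_k(h_k-\inf h_k)=h-\inf h\le2\mathcal B_0$, we obtain
$$\sum_t\gamma_t\,\mathbb E[\psi(\hat x^t,\hat y^t)-\psi(x^*,\hat y^t)]\le\alpha_1b_1\Theta_1+2b_1\big(1+\max_k\kappa_k\big)\gamma_1\mathcal B_0+\frac{\mathcal A_1}{\alpha_1}\sum_t\gamma_t^2.$$

Exchanging the players and replacing $\psi$ by $-\psi$ gives the corresponding bound for $\sum_t\gamma_t\mathbb E[\psi(\hat x^t,y^*)-\psi(\hat x^t,\hat y^t)]$. When the two bounds are added, the terms $\psi(\hat x^t,\hat y^t)$ cancel. Jensen's inequality then gives (5). □

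### A.2 Proof of Corollary 1

In Lemma 1, put $d=\|\hat g-g\|_*\le2G$. Inequality (7) with $(\xi,z)=(g,u)$ gives

$$\langle\hat g,\hat u-u\rangle+r(\hat u)-r(u)\le d\|\hat u-u\|-\|\hat u-u\|^2/\eta\le\eta Gd.\tag{13}$$

Adding (7) for $(g,u^+)$ and for $(\hat g,\hat u)$ gives $\|\hat u-u^+\|\le\eta d$. Part (ii), applied to $\hat g$, gives $G\|u^+-u\|\le\Delta+2\varepsilon$. Hence

$$G\|\hat u-u\|\le\Delta+2\varepsilon+\eta Gd.\tag{14}$$

Below, $\gamma_1\le1$, and $C$ denotes constants with the dependence allowed for $\bar\gamma$. Use (13) in (10) and (14) in (11). The last term of (12) becomes
$$\gamma_t^2\big(\tfrac12\mathcal M^x+\mathcal C^{xx}\big)/\alpha_1+C\gamma_t^2\,\mathbb E'[d_t],$$
where $d_t$ is the value of $d$ in the sampled block. By Assumptions 1 and 2,
$$d_t\le C\big(\|\hat x_{k_t}^t-x_{k_t}^t\|+\|\hat y_{l_t}^t-y_{l_t}^t\|\big).$$

Part (iii) bounds the first norm by $R(x^t)-R(x^{t+1})+C\gamma_t$, where $R=\sum_k(h_k-\inf h_k)/G_k$ takes values in $[0,C]$. The second norm is bounded in the same way. Telescoping gives $\sum_t\gamma_t^2d_t\le C\gamma_1(1+\sum_t\gamma_t^2)$.

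After treating both players, the numerator of (5) can thus be replaced by
$$\alpha_1b_1\Theta_1+\alpha_2b_2\Theta_2+C\gamma_1+\Big(\frac{\mathcal B_1-\mathcal C^{yx}}{\alpha_1}+\frac{\mathcal B_2-\mathcal C^{xy}}{\alpha_2}+C\gamma_1\Big)\sum_t\gamma_t^2.$$
This is at most the numerator of (3) as soon as
$$C\gamma_1\le\min\{4\mathcal B_0,\ \mathcal C^{yx}/\alpha_1+\mathcal C^{xy}/\alpha_2\}.$$
The minimum is positive unless $X\times Y$ is a single point, in which case $\mathrm{Gap}_T=0$. □

**Remark 5** Dependent draws, mentioned in [1, Remark 8], bring the cross terms back. Suppose that Assumption 2 holds and that $(k_t,l_t)$ has law $(q_{kl})$ with uniform marginals. Condition only on the past, and argue as in (11) with $y^t$ in place of $\hat y$. The one additional error is
$$b_1\sum_{k,l}q_{kl}D_k^xL_l^{xy}\|\hat y_l-y_l^t\|,$$
which (iii) bounds. Part (ii) then passes from the gap at $(x^t,y^t)$ to the gap at $(\hat x^t,\hat y^t)$. So (5) holds with $D_l^yL_l^{yy}$ increased by $b_1L_l^{xy}\sum_kq_{kl}D_k^x$, and symmetrically for $D_k^xL_k^{xx}$.

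## B Necessity of the Corrections

All three examples use Euclidean divergences and scalar blocks. We take $Y=[0,1]$, $p=0$, $y^1=1$, $y^*=0$, and $\phi$ independent of $y$. The constants $G^y,L^{yy},L^{xy},L^{yx}$ may then be arbitrarily small. With $\alpha_2=\sqrt{\mathcal B_2/\Theta_2}$, all dual and cross terms are negligible, and we omit them.

**Example 1** *(Failure of (3) and (4))* Let $b_1=T=25$, $X=[-1,1]^{25}$, $\phi=0$, $h(x)=\frac1{25}\sum_kx_k$ and $x^1=\mathbf 1$. Thus $\mathcal B_0=1$. Use the parameters of (4) and let $G_k^x\to0$. Then $\alpha_1\to0$, and the right sides of (3) and (4) tend to $0.8$.

For small $\alpha_1$, a coordinate jumps to $-1$ when first sampled and stays there. Hence
$$\mathrm{Gap}_T=\frac2{25}\sum_{t=1}^{25}\Big(\frac{24}{25}\Big)^t>1.2.$$

**Example 2** *(The factor 2)* Let $b=b_1\ge2$, $D>2G>0$, $X=[0,D]^b$ and $h(x)=G\sum_kx_k$. Let
$$\phi(x)=h(x)-2G\min_\pi\{\langle\pi,x\rangle+G\|\pi\|_2^2\},$$
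where $\pi$ ranges over the probability simplex. The minimizer $\pi(x)$ is the projection of $-x/(2G)$ onto the simplex. So $\phi$ is convex, and $\nabla_{x_k}\phi=G(1-2\pi_k(x))$ is 1-Lipschitz and bounded in absolute value by $G$.

Start at $x^1=D\mathbf 1$ with constant stepsizes satisfying $\gamma_t/\alpha_1=b/(b-1)$. The first half-step lowers the sampled coordinate $k$ by $2G$. At the resulting point $\pi=e_k$, so $\nabla_{x_k}\phi=-G$ cancels the slope of $h$. Therefore $x^t=D\mathbf 1$ for all $t$.

The function $\phi+h$ is nondecreasing in each coordinate and has slope $2G(b-1)$ along $\mathbf 1$. It follows that $\mathrm{Gap}_T\ge2G(b-1)(D-2G)$ for every $T$.

Suppose that (5) held with $\mathcal A_1=c_1\mathcal M^x+c_2\mathcal C^{xx}$. Letting $T\to\infty$ would give
$$2G(b-1)(D-2G)\le\frac{b^2}{b-1}\big(c_1G^2+c_2DG\big).$$
Letting $D\to\infty$ forces $c_2\ge2(1-1/b)^2$, which tends to 2 as $b$ grows. With $M=G^2$ in place of $G$ in $\mathcal C^{xx}$, the requirement becomes $c_2\ge2(1-1/b)^2/G$. This is unbounded as $G\to0$.

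**Example 3** *(The coefficient of $\mathcal B_0$)* For a large integer $N$, put
$$D=N^7,\qquad L=N^{-5},\qquad G=2/N,\qquad T=2D-4N^4.$$
Take $X=[0,D]^2$, $x^1=(D,D)$, $h(x)=x_1+x_2$ and $\alpha_1=\gamma_t=1$. Let $\phi(x)=\sigma(x_1-x_2)$, where $\sigma(0)=0$ and $\sigma'(w)$ is $Lw$ clipped to $[-G,G]$. Then $x^*=0$.

First ignore the clipping and the constraints. Write $w_t=x_1^t-x_2^t$ and $S_t=h(x^t)$. Let $\zeta_t=1$ if $k_t=1$, and $\zeta_t=-1$ otherwise. The iteration is
$$w_{t+1}=(1-L+L^2)w_t-(1-L)\zeta_t,\qquad S_{t+1}=S_t-(1-L)(1+L\zeta_tw_t),$$
and $h(\hat x^t)=S_t-1-L\zeta_tw_t$. Thus $\mathbb E\,h(\hat x^t)=2D-1-(1-L)(t-1)$.

Apply Hoeffding's inequality to $w_t$. Apply Azuma's inequality to $\sum_tL\zeta_tw_t$, stopped when $|w_t|>N^4$. With probability $1-e^{-\Omega(N)}$, we have $|w_t|\le N^4$ and $S_t\ge3N^4$ for all $t\le T+1$.

On this event every step is downward, and neither clipping nor projection occurs. The linear iteration then coincides with the algorithm. Both processes are bounded by a polynomial in $N$, so the complementary event contributes $o(1)$. Since $\sigma\ge0$,
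$$T\cdot\mathrm{Gap}_T\ge\sum_t\mathbb E\,h(\hat x^t)=2D^2+2N^9-\mathcal O(N^8).$$

On the other hand, $\alpha_1b_1\Theta_1=2D^2$, $\mathcal B_0=2N^7$ and $T\mathcal A_1=\mathcal O(N^8)$. Hence (5) fails for large $N$ if $K$ is replaced by any function of $b_1,b_2$ alone.
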